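# CROSS-VALIDATION WITH SIGNED KERNELS: LIMITS TO ALMOST-SURE OPTIMALITY

Claude

*Autonomous unpublished manuscript*

Bandwidth selection under integrated squared error is studied for bounded densities on the line. The kernel is symmetric, integrable and of bounded variation, and it may take negative values. An iterated-logarithm index measures the flatness of its Fourier transform at the origin. When the index is zero, cross-validation is almost surely asymptotically optimal. When it is finite, cross-validation is optimal up to a factor depending on the kernel and the density. When it is infinite, every bandwidth selector has an almost surely unbounded loss ratio at some analytic density. Examples show that no positive bound on the index can replace zero in the first assertion.

*Key words and phrases.* U-processes, cross-validation, kernel density estimation, superkernels, lower bounds, iterated logarithm.

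## 1. Introduction.

Stone (1984), extending work of Hall (1983), proved that cross-validation chooses an asymptotically optimal bandwidth, almost surely, for every bounded density on the line. Nolan and Pollard (1987) derived a version of this theorem from their rates of convergence for U-processes. In this paper we find how far their version extends to signed kernels, and we show that where it breaks down completely no other method of selection can succeed.

By a *kernel* we mean a symmetric, integrable, real function $K$ of bounded variation with $\int K=1$. Put $K_\sigma(x)=\sigma^{-1}K(x/\sigma)$. Let $\xi_1,\xi_2,\dots$ be a sample from a distribution $P$ with bounded density $p$. The estimator, its loss and the cross-validation criterion are

$$\hat p_\sigma(x)=n^{-1}\sum_{i\le n}K_\sigma(x-\xi_i),\qquad L_n(\sigma)=\int(\hat p_\sigma-p)^2,$$

$$M_n(\sigma)=\int\hat p_\sigma^2-\frac{2}{n(n-1)}\sum_{i\ne j}K_\sigma(\xi_i-\xi_j)+\int p^2 .$$

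Write $L_n^*=\inf_{\sigma>0}L_n(\sigma)$. A *selector* is any sequence of positive measurable functions $\hat\sigma_n(\xi_1,\dots,\xi_n)$. Let $\sigma_M$ be a selector that minimizes $M_n$ to within $n^{-2}$ whenever the infimum is finite. Stone's conclusion is

$$L_n(\sigma_M)/L_n^*\to1\quad\text{almost surely}.\tag{1}$$

Stone assumed that $K$ is Hölder continuous with compact support. Nolan and Pollard (1987, Example 11) replaced both assumptions by bounded variation. They treated nonnegative kernels, and they described the extension to signed kernels as straightforward. But once positivity and compact support have both been given up, the Fourier transform $\kappa(t)=\int e^{itx}K(x)\,dx$ can be extremely flat at zero. We measure this flatness by

$$I(K)=\limsup_{s\downarrow0}\ s\log\log\frac1{\beta(s)},\qquad \beta(s)=\int_0^s(1-\kappa(t))^2\,dt,\tag{2}$$

with $I(K)=\infty$ if $\beta$ vanishes near zero. We prove the following.

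- If $I(K)=0$, then (1) holds for every bounded density.
- If $I(K)<\infty$, then $\limsup L_n(\sigma_M)/L_n^*$ is almost surely at most a constant depending on $K$ and the bounded density $p$.
- If $I(K)=\infty$, then for every selector there is a bounded analytic density for which $\limsup L_n(\hat\sigma_n)/L_n^*=\infty$ almost surely.
- There are kernels of arbitrarily small index for which no selector achieves a factor independent of the density. In particular, none achieves (1) for all bounded densities.

Thus some selector stays almost surely within a finite factor of the best bandwidth, at every bounded density, if and only if $I(K)<\infty$. In that case cross-validation does so. The obstruction is specific to almost-sure convergence: for some kernels of infinite index, (1) holds in probability at every bounded density.

The positive results rest on an oracle inequality over all $\sigma>0$ with almost-sure remainder of order $n^{-1}\log\log n$. For kernels of infinite index, no selector has a remainder of smaller order at every bounded density. For comparison, Lerasle, Magalhães and Reynaud-Bouret (2016) obtained a remainder of order $x^2/n$ for finite families of kernels, outside an event of probability at most a multiple of $e^{-x}$. With the Borel–Cantelli lemma this gives $n^{-1}\log^2n$ for families of polynomial size. Dalelane (2005) treated all kernels with monotone Fourier transforms, in expectation, with remainder $n^{\delta-1}\log^{5/2}n$. Kneip (1994) obtained bounds free of the size of the family for ordered smoothers in regression. Our family need not be ordered.

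The lower bounds of Hall and Marron (1987) concern the speed at which a selector can approach the best bandwidth, in a setting where optimality does hold. Superkernels, for which $\kappa=1$ near zero, were studied by Devroye (1992). Chacón, Montanero and Nogales (2007) related them to the parametric rate and observed in simulations that cross-validation handles one of them poorly. The dilemma behind our lower bound resembles the conflict between AIC and BIC in Yang (2005). Iterated logarithms arise for related reasons in Farrell (1964) and Hannan and Quinn (1979). Our second-moment calculation for an average of likelihood ratios is a standard device from adaptive testing [see Spokoiny (1996)], applied here across sample sizes.

Section 2 contains the inequalities, Section 3 the positive results and Section 4 the lower bound. Section 5 constructs the kernels of small index and gives other examples. For an individual kernel with $0<I(K)<\infty$, we do not give a criterion for the limit in (1) to equal one.

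We write $\mathbb P$ for both probability and expectation, $P_n$ for the empirical measure, and $u_n$ for $\log\log n$.

## 2. Inequalities.

Fix $K$ and a bounded density $p$. Constants $C$ may depend on both, but not on $n$ or $\sigma$. Dependence on a small parameter is shown by a subscript. Norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to Lebesgue measure, and $\|X\|_{(q)}=(\mathbb P|X|^q)^{1/q}$.

The function $\kappa$ is real, even, bounded and continuous. It satisfies $|\kappa(t)|\le V/|t|$, where $V$ is the total variation of $K$. Fix $t_0>0$ such that $\kappa\ge\frac12$ on $[0,t_0]$; necessarily $t_0\le2V$. Let $\varphi$ and $\varphi_n$ be the characteristic functions of $P$ and $P_n$. Define

$$z=1-\kappa,\qquad k=\|K\|_2^2,\qquad b_\sigma=K_\sigma*p-p,$$

$$B(\sigma)=\|b_\sigma\|_2^2=\frac1{2\pi}\int z(\sigma t)^2|\varphi(t)|^2dt,\qquad r_n(\sigma)=B(\sigma)+\frac k{n\sigma}.$$

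The function $B$ is continuous and tends to $\|p\|_2^2$ as $\sigma\to\infty$.

*Known inequalities.* Write $S_n(f)=\sum_{i\ne j}f(\xi_i,\xi_j)$. A symmetric $f$ is degenerate if $Pf(x,\cdot)=0$ for all $x$. For bounded degenerate $f$ and $q\ge2$,

$$\|S_nf\|_{(q)}\le C\Big[n(q\,P\otimes Pf^2)^{1/2}+nq\sup_xP|f(x,\cdot)|+q^2n^{1/2}\sup|f|\Big].\tag{3}$$

This is the inequality of Giné, Latała and Zinn (2000), with the operator norm of $f$ bounded by Schur's test; see also Giné and Nickl (2016, Theorem 3.4.8). We also use Talagrand's inequality in the moment form given by the same three authors. If $Z=\sup_g|n(P_n-P)g|$, over a separable class with $|g|\le b$ and $Pg^2\le v$, then

$$\|Z\|_{(q)}\le C\big[\mathbb PZ+(qnv)^{1/2}+qb\big].\tag{4}$$

The constants in (3) and (4) are universal.

A uniformly bounded class $\mathscr F$ is Euclidean if its $L^1(Q)$ covering numbers grow polynomially, uniformly over probability measures $Q$. For such a class of degenerate functions, with $C$ depending on the class,

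$$\mathbb P\sup\{|S_nf|:f\in\mathscr F,\ P\otimes Pf^2\le\delta\}\le Cn(\delta+n^{-1/2})^{1/4}.\tag{5}$$

Indeed, Theorem 6 of Nolan and Pollard (1987) and the inequality $x(1+\log(1/x))\le2\sqrt x$ bound the left side by $Cn\,\mathbb P(\sup S_{2n}(f^2)/n^2)^{1/4}$. Hoeffding's representation of a U-statistic as an average of sample means, with the entropy bound for empirical processes, gives $\mathbb P\sup S_{2n}(f^2)/n^2\le C(\delta+n^{-1/2})$.

*The U-process.* For $G$ equal to $K$ or $K*K$, put

$$f^G_\sigma(x,y)=\sigma\big[G_\sigma(x-y)-G_\sigma*p(x)-G_\sigma*p(y)+P(G_\sigma*p)\big].$$

These functions are degenerate and uniformly bounded. Both $P\otimes P(f_\sigma^G)^2$ and $\sup_xP|f^G_\sigma(x,\cdot)|$ are at most $C\sigma$. By Lemma 22 and Corollaries 17 and 21 of Nolan and Pollard (1987), they form a Euclidean class, as do their differences.

**LEMMA 6.** *For each $\varepsilon>0$, almost surely for all large $n$,*

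$$|S_n(f^G_\sigma)|\le\varepsilon n+C_\varepsilon n\sigma u_n\quad\text{for all }\sigma>0.$$

**PROOF.** Drop the superscript. Consider $N\le n<2N$, where $N=2^j$. Partition $(0,\infty)$ into at most $Cj^C$ sets, within each of which $P\otimes P(f_\sigma-f_\tau)^2\le j^{-8}$. From each set choose a representative $\tau$ within $1/j$ of its infimum.

Suprema of $|S_n|/n(n-1)$ are reversed submartingales. By Doob's inequality and (5), the probability that $|S_n(f_\sigma-f_\tau)|>\varepsilon n/2$, for some $n$ in the block and some $\sigma$ with representative $\tau$, is at most $C_\varepsilon j^{-2}$.

Let $q$ be a large multiple of $\log j$. By Doob's inequality and (3), outside an event of probability $Cj^Ce^{-q}\le Cj^{-2}$, every representative satisfies

$$|S_n(f_\tau)|\le Cn\big[(q\tau)^{1/2}+q\tau+o(1)\big]$$

throughout the block. Now $q\tau\le q\sigma+o(1)$ and $q\le Cu_n$. Bound $C(q\tau)^{1/2}$ by $\varepsilon/4+C_\varepsilon q\tau$ and apply the Borel–Cantelli lemma. □

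*The linear terms.* The bias can be tiny while its direction changes rapidly with $\sigma$. The Euclidean bound on covering numbers would then cost a factor $\log n$. We avoid that cost by isolating the frequencies where $z$ is small but not zero. For $0<\delta<\frac14$ define

$$E_\delta=\{t:0<|z(t)|<2\delta\}.$$

These sets lie in $[-2V,2V]$ and decrease to the empty set, so their Lebesgue measure $|E_\delta|$ tends to zero with $\delta$.

The function $v\mapsto\kappa(e^v)$ is uniformly continuous. Each interval $[s,2s]$ can therefore be cut into at most $C_\delta$ pieces such that, for $\sigma$ and $\tau$ in the same piece and all $t$,

$$|\kappa(\sigma t)-\kappa(\tau t)|\le\Delta(st),\qquad\Delta(t)=\min(\delta^3,2V/|t|).\tag{7}$$

Note that $\int\Delta^2=8V\delta^3$. In the next two lemmas $g_\sigma$ denotes either $b_\sigma$ or $K_\sigma*b_\sigma$, and $\mathbb G_n=\sqrt n(P_n-P)$.

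**LEMMA 8.** *For all $\eta>0$, $s>0$ and $n$, with $0/0=0$,*

$$\mathbb P\sup_{s\le\sigma\le2s}\frac{(\mathbb G_ng_\sigma)^2}{B(\sigma)}\le\frac\eta s+C_\eta .$$

**PROOF.** The Fourier transform of $g_\sigma$ is $-\chi(z(\sigma t))\varphi(t)$, where $\chi(z)$ is $z$ or $z(1-z)$. Let $\psi$ be $\chi$ multiplied by a cutoff that is zero for $|z|\le\delta$, one for $|z|\ge2\delta$, and linear in between. On the range of $z$ we have $|\chi(z)|\le C|z|$, and $\psi$ has a Lipschitz constant independent of $\delta$.

Choose one $\tau$ from each piece of the partition in (7). Let $h_\tau$ have Fourier transform $-\psi(z(\tau t))\varphi(t)$, and let $\sigma$ belong to the same piece. If $|z(\sigma t)|<\delta/2$, then $\psi$ vanishes at both $z(\sigma t)$ and $z(\tau t)$. Hence, for every $t$,

$$|\chi(z(\sigma t))-\psi(z(\tau t))|\le C|z(\sigma t)|\big[1_{E_\delta}(\sigma t)+\Delta(st)/\delta\big].$$

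One consequence is $\|h_\tau\|_2^2\le CB(\sigma)$. Since $\mathbb P(\mathbb G_nh_\tau)^2\le\|p\|_\infty\|h_\tau\|_2^2$, the functions $h_\tau$ together contribute at most $C_\delta$ to the expected supremum.

Another consequence is that $g_\sigma-h_\tau$ has an integrable Fourier transform. Take the version of $h_\tau$ for which $g_\tau-h_\tau$ is continuous. Then every $g_\sigma-h_\tau$ is continuous, so Fourier inversion holds everywhere. With $Y_n=\sqrt n(\varphi_n-\varphi)$, the Cauchy–Schwarz inequality gives

$$(\mathbb G_n(g_\sigma-h_\tau))^2\le CB(\sigma)\int\big[1_{E_\delta}(\sigma t)+\Delta(st)^2/\delta^2\big]|Y_n(t)|^2dt.$$

Uniformly in $\sigma$, the integral is at most

$$\Big(\frac{|E_\delta|}s\int_{|t|\le2V/s}|Y_n|^4\Big)^{1/2}+\delta^{-2}\int\Delta(st)^2|Y_n(t)|^2dt.$$

Because $\mathbb P|Y_n(t)|^4\le C$, this has expectation at most $C(|E_\delta|^{1/2}+\delta)/s$. Choose $\delta$ small. □

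**LEMMA 9.** *For each $\varepsilon>0$, almost surely for all large $n$,*

$$|(P_n-P)g_\sigma|\le\varepsilon r_n(\sigma)+C_\varepsilon u_n/n\quad\text{for all }\sigma>0.$$

**PROOF.** Choose $\sigma_1$ such that $B(\sigma)\ge\frac12\|p\|_2^2$ for $\sigma\ge\sigma_1$. For these $\sigma$ the left side is at most

$$|(P_n-P)p|+C\int\min(1,|t|^{-1})\,|\varphi|\,|\varphi_n-\varphi|\,dt,$$

which tends to zero almost surely by the strong law and dominated convergence.

Divide the remaining bandwidths into strata $[s_l,2s_l]$, with $s_l=2^{-l}\sigma_1$ and $l\ge1$. Take $N=2^j$ and $q=2u_N+l$. Consider the submartingale

$$Z_n=\sup_{s_l\le\sigma\le2s_l}\frac{|n(P_n-P)g_\sigma|}{(B(\sigma)+q/N)^{1/2}},\qquad n\le N.$$

We have $|g_\sigma|\le C$ and $Pg_\sigma^2\le CB(\sigma)$. Lemma 8 and (4) give

$$\|Z_N\|_{(q)}\le C\sqrt N(\eta/s_l+C_\eta+q)^{1/2}.$$

By Doob's inequality, $\max_{n\le N}Z_n$ exceeds $e$ times this bound with probability at most $e^{-q}$. These probabilities are summable over $l$ and $j$. Off the exceptional events, for $N/2<n\le N$,

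$$|(P_n-P)g_\sigma|\le\varepsilon\Big(B(\sigma)+\frac qN\Big)+\frac{C(\eta/s_l+C_\eta+q)}{\varepsilon N}.$$

Use $l\le\eta/s_l+C_\eta$ and $1/s_l\le2/\sigma$, and then choose $\eta$ small. □

## 3. Almost-sure optimality.

The first theorem needs no restriction on the index.

**THEOREM 10.** *For every kernel, every bounded density and every $\varepsilon>0$, almost surely for all large $n$,*

$$L_n(\sigma_M)\le(1+\varepsilon)L_n^*+C_\varepsilon\frac{\log\log n}n .$$

**PROOF.** Since $f_\sigma^{K*K}(x,x)=k+O(\sigma)$, uniformly in $x$ and $\sigma$, expansion of the square gives

$$\|\hat p_\sigma-K_\sigma*p\|_2^2=\frac1{n\sigma}\Big[k+O(\sigma)+n^{-1}S_n(f_\sigma^{K*K})\Big].\tag{11}$$

The loss $L_n(\sigma)$ equals this quantity plus $B(\sigma)+2(P_n-P)(K_\sigma*b_\sigma)$. Also,

$$M_n(\sigma)-L_n(\sigma)+2(P_n-P)p=-\frac{2S_n(f_\sigma^K)}{n(n-1)\sigma}-2(P_n-P)b_\sigma .$$

Lemmas 6 and 9 show that eventually, for all $\sigma$,

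$$|L_n(\sigma)-r_n(\sigma)|+|M_n(\sigma)-L_n(\sigma)+2(P_n-P)p|\le\varepsilon r_n(\sigma)+C_\varepsilon u_n/n.\tag{12}$$

For $\varepsilon<\frac12$ the right side is then at most $2\varepsilon L_n(\sigma)+2C_\varepsilon u_n/n$. The term $(P_n-P)p$ does not involve $\sigma$, so

$$(1-2\varepsilon)L_n(\sigma_M)\le(1+2\varepsilon)L_n^*+4C_\varepsilon u_n/n+n^{-2}.$$

Relabel $\varepsilon$. □

**THEOREM 13.** *Let $p$ be a bounded density.*

(i) *If $I(K)=0$, then $L_n(\sigma_M)/L_n^*\to1$ almost surely.*

(ii) *If $I(K)<\infty$, there is a finite constant $C(K,p)$ such that $\limsup L_n(\sigma_M)/L_n^*\le C(K,p)$ almost surely.*

Both parts require a lower bound for $L_n^*$. For (i) a bound on the bias is enough. For (ii) the remainder in (12) may exceed $\inf r_n$, and we must also show that the noise cannot almost cancel the bias.

**LEMMA 14.** *Suppose $I(K)<\gamma<\infty$, and choose $a>0$ such that $|\varphi|\ge\frac12$ on $[0,a]$. For all large $n$, the inequality $B(\sigma)\le n^{-1/2}$ implies $\sigma\le2\gamma/(au_n)$.*

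**PROOF.** We have $B(\sigma)\ge\beta(a\sigma)/(4\pi\sigma)>0$. Since $B$ is continuous with a positive limit at infinity, the bandwidths in question tend to zero uniformly. For large $n$ they therefore satisfy

$$n^{-1/2}\ge\beta(a\sigma)\ge\exp(-\exp(\gamma/a\sigma)).$$

Thus $\gamma/a\sigma\ge u_n-\log2\ge u_n/2$. □

**LEMMA 15.** *If $I(K)<\infty$, there is a constant $c>0$ such that $\liminf nL_n^*/u_n\ge c$ almost surely.*

**PROOF.** Let $0<\eta<1$ be a constant to be chosen at the end. Let $N$ and $N'$ be consecutive terms of the sequence $\lfloor(1+\eta^2)^j\rfloor$, and write $u=u_N$. Then $N'-N\le2\eta^2N$ eventually, and $e^{-2u}$ is summable over $j$. It suffices to show that only finitely many blocks contain an $n\in[N,N']$ with $nL_n(\sigma)\le\eta^2u$ for some $\sigma$.

By (12) with $\varepsilon=\frac14$, such a $\sigma$ must eventually belong to the nonrandom set

$$A_N=\{\sigma:NB(\sigma)+k/\sigma\le C_1u\}.$$

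By Lemma 14, $A_N\subseteq[1/(C_2u),C_2/u]$. Put $m=\lfloor t_0u/C_2\rfloor$. For $\sigma\in A_N$ and $0\le t\le m$ we have $\kappa(\sigma t)\ge\frac12$, so we may define

$$y_\sigma(t)=\sqrt N\,\varphi(t)z(\sigma t)/\kappa(\sigma t).$$

These functions satisfy $\int_0^m|y_\sigma|^2\le Cu$.

First we reduce to boundedly many bandwidths. Cut $A_N$ into at most $C_\delta$ sets on which (7) holds, and choose a representative $\tau$ from each. Where $|z(\sigma t)|\ge\delta$,

$$|y_\sigma(t)-y_\tau(t)|\le4\delta^2\sqrt N|z(\sigma t)\varphi(t)|.$$

Elsewhere both functions vanish, unless $\sigma t$ or $\tau t$ lies in $E_\delta$. Those exceptional $t$ have measure at most $C|E_\delta|u$. By Cauchy–Schwarz, for a small enough $\delta$ depending on $\eta$,

$$\int_0^m|y_\sigma-y_\tau|\le C(\delta^2+|E_\delta|^{1/2})u\le\eta u.$$

Now $\sqrt N(\varphi_n-\varphi)-y_\sigma=\sqrt N(\kappa(\sigma t)\varphi_n-\varphi)/\kappa(\sigma t)$. By Parseval's identity, $nL_n(\sigma)\le\eta^2u$ therefore implies

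$$\int_0^m|\sqrt N(\varphi_n-\varphi)-y_\tau|\le C\eta u.$$

Next we pass to finitely many coordinates and one sample size. For $1\le l\le m$ let

$$h_l(x)=\int_{l-1}^l\cos(tx)\,dt=\cos\big((l-\tfrac12)x\big)\frac{\sin(x/2)}{x/2}.$$

Write $h=(h_1,\dots,h_m)$ and $X_n=N^{-1/2}\sum_{i\le n}(h(\xi_i)-Ph)$. Let $x_\tau$ have coordinates $\operatorname{Re}\int_{l-1}^ly_\tau$. Then $|(N/n)X_n-x_\tau|_1\le C\eta u$ and $|x_\tau|_1\le Cu$, whence $|X_n-x_\tau|_1\le C\eta u$.

The $h_l$ are bounded by one and orthogonal in $L^2(dx)$, with squared norm $\pi$. Thus $P(w\cdot h)^2\le\Lambda|w|_2^2$, where $\Lambda=\pi\|p\|_\infty$. Apply (4) with $q=2u$ to the class $\{w\cdot h:|w|_2=1\}$, and use Doob's inequality. For large $N$, except on an event of probability $e^{-2u}$,

$$\max_{N\le n\le N'}|X_n-X_N|_2\le C\eta\sqrt u.$$

It remains to bound, for a fixed $\tau$, the probability that $|X_N-x_\tau|_1\le C_3\eta m$. On that event at least $m/2$ coordinates of $X_N-x_\tau$ have absolute value at most $\theta=2C_3\eta$.

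Fix a set $J$ of at least $m/2$ coordinates. Let $\Sigma$ be the covariance matrix of $h_J(\xi_1)$, and let $g$ be an independent standard normal vector indexed by $J$. We use a smoothing argument in the manner of Esseen (1968):

$$\begin{aligned}\mathbb P\{|(X_N-x_\tau)_J|_\infty\le\theta\}&\le e^{m/2}\,\mathbb P\exp\big(-|(X_N-x_\tau)_J|_2^2/2\theta^2\big)\\&\le e^{m/2}\,\mathbb P_g\big|\mathbb P_\xi\exp(ig\cdot(X_N)_J/\theta)\big|.\end{aligned}$$

If $|g|_2\le N^{1/4}$ and $N$ is large, then $W=g\cdot h_J(\xi_1)/(\theta\sqrt N)$ is bounded by $\frac12$. With $W'$ an independent copy, conditionally on $g$,

$$|\mathbb Pe^{iW}|^2=\mathbb P\cos(W-W')\le1-\tfrac12\operatorname{var}W.$$

The characteristic function above is then at most $\exp(-g'\Sigma g/4\theta^2)$ in modulus. Averaging over $g$ bounds the probability by

$$e^{m/2}\big[\det(\mathrm{Id}+\Sigma/2\theta^2)^{-1/2}+m/\sqrt N\big].$$

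Each $h_l(\xi_1)$ has positive variance, and the Riemann–Lebesgue lemma gives these variances a positive limit. Their infimum $v$ is therefore positive. The eigenvalues of $\Sigma$ lie in $[0,\Lambda]$ and sum to at least $vm/2$. By concavity of the logarithm, the determinant is at least $(1+\Lambda/2\theta^2)^{vm/2\Lambda}$. Summing over $J$ gives the bound

$$(2\sqrt e)^m\big[(1+\Lambda/2\theta^2)^{-vm/4\Lambda}+m/\sqrt N\big].$$

The ratio $m/u$ tends to a positive constant that does not depend on $\eta$. For small enough $\eta$, the bound is thus eventually less than $e^{-2u}$. The number of representatives is bounded, so the Borel–Cantelli lemma applies. □

**PROOF OF THEOREM 13.** For every finite $\gamma>I(K)$, Lemma 14 gives $n\inf r_n\ge kau_n/2\gamma$ eventually. If $I(K)=0$, then $n\inf r_n/u_n\to\infty$, and (12) shows that $nL_n^*/u_n\to\infty$ almost surely. Theorem 10 now gives (i). Together with Lemma 15 it gives (ii). □

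**REMARK.** Inequality (12) holds with probability tending to one when $u_n$ is replaced by any $w_n\to\infty$. In Lemma 9 take $N=n$ and $q=w_n+l$. In place of Lemma 6 use (5), which makes $S_n(f^G_\sigma)$ uniformly $o_p(n)$ for $\sigma\le w_n^{-1/2}$ and uniformly $O_p(n)$ otherwise. If $\beta(s)>0$ for all $s>0$, then $B$ is positive and $n\inf r_n\to\infty$. The choice $w_n=(n\inf r_n)^{1/2}$ then proves (1) in probability.

## 4. Lower bounds.

Let $\mathscr P$ be the set of probability densities for which

$$\|p\|_*=\|p\|_1+\int e^{t^2}|\varphi(t)|\,dt<\infty.$$

It is a complete metric space. Its members are bounded and extend to entire functions, and convergence in $\mathscr P$ implies convergence in $L^1$ and $L^2$.

**THEOREM 16.** *Suppose $I(K)=\infty$. Let $\hat\sigma_n$ be any selector, and let $0<a_n=o(\log\log n)$. For all $p$ in a dense $G_\delta$ subset of $\mathscr P$,*

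$$\limsup_{n\to\infty}\frac{L_n(\hat\sigma_n)}{L_n^*+a_n/n}=\infty\quad\text{almost surely}.$$

The proof starts from a band-limited density, that is, one whose characteristic function has compact support. We add a ripple of high frequency whose squared norm is of order $n^{-1}\log\log n$. If the ripple is real, a bandwidth that smooths it away is poor. If it is a sampling accident, a bandwidth small enough to retain it is poor. Such an accident is unlikely at any one sample size, but it is almost certain to occur somewhere among many geometrically spaced sample sizes. A category argument turns this dilemma into infinitely many failures at a single density.

A superscript will show the density used to compute the loss. Fix the selector, the sequence $a_n$ and a number $A\ge1$. Define the failure event

$$F_n(p)=\Big\{L_n^p(\hat\sigma_n)>A\big(\inf_\sigma L_n^p(\sigma)+a_n/n\big)\Big\}.$$

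It is a set of samples of size $n$, and so it makes sense under any sampling distribution.

**LEMMA 17.** *For every kernel there are constants $0<d_1<d_2$, depending only on $K$ and $A$, with the following property. Let $p$ be band-limited and let $0<\mu\le\|p\|_2^2$. Suppose that, along a sequence of real numbers $N\to\infty$, the bias at $p$ satisfies*

$$B\big(d_1/(\mu u_N)\big)\le1/N\quad\text{and}\quad B\big(d_2/(\mu u_N)\big)\le1/N.\tag{18}$$

*Let $\mathscr N$ be the set of powers of 4 in $[\sqrt N,N]$. Then there are densities $p^{(n)}$, with sampling distributions $\mathbb Q_n$, for $n\in\mathscr N$, such that along this sequence:*

(i) *$p^{(n)}\to p$ in $\mathscr P$, and the support of the Fourier transform of $p^{(n)}-p$ leaves every bounded set, uniformly over $\mathscr N$;*

(ii) *$\mathbb Q_n\big(F_n(p)\cup F_n(p^{(n)})\big)\to1$, uniformly over $\mathscr N$;*

(iii) *the average over $\mathscr N$ of the likelihood ratios $\Lambda_n=\prod_{i\le n}p^{(n)}(\xi_i)/p(\xi_i)$ tends to one in $L^2$, under sampling from $p$.*

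**PROOF.** Put $c_0=t_0/(20\pi V)$. Choose in turn $0<\zeta<1$, $\theta>0$ and $R>1$ such that

$$4\sup_{|t|\le2\zeta}z(t)^2\le\frac1{20A},\qquad\frac{4k\theta}\zeta\le\frac1{20A},\qquad\frac{16V^2}{R^2\theta}+\frac{4k}R\le\frac{c_0}{2A}.$$

Set $d_1=4\zeta/\theta$ and $d_2=4R/\theta$.

Suppose $\varphi$ vanishes outside $(-T,T)$. Define

$$D=\frac{\mu u_N}4,\qquad\tau=\theta D,\qquad\lambda=\frac{2D}{\|p\|_2^2}\le\frac{u_N}2,$$

$$v_n(x)=(\lambda/n)^{1/2}p(x)\cos\tau x,\qquad p^{(n)}=p+v_n.$$

For large $N$ we have $\tau\ge2T$, and $p^{(n)}$ is a density bounded by $2\|p\|_\infty$. The Fourier transform of $v_n$ is supported in $H=\{t:||t|-\tau|\le T\}$, and $\|v_n\|_2^2=D/n$. The two bandwidths in (18) are $\zeta/\tau$ and $R/\tau$. Assertion (i) follows from

$$\|v_n\|_*\le u_N^{1/2}N^{-1/4}\big(1+2Te^{(\tau+T)^2}\big)\to0.$$

For (ii) we establish four bounds. Each holds with $\mathbb Q_n$-probability tending to one, uniformly over $\mathscr N$. Write $\varphi^{(n)}$ for the characteristic function of $p^{(n)}$.

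If $\sigma>4V/\tau$, then $|\kappa(\sigma t)|\le\frac12$ on $H$. On that set,

$$|\kappa(\sigma t)\varphi_n-\varphi^{(n)}|\ge\tfrac12|\varphi^{(n)}|-\tfrac12|\varphi_n-\varphi^{(n)}|.$$

Here $(2\pi)^{-1}\int_H|\varphi^{(n)}|^2=D/n$, while $\mathbb Q_n\int_H|\varphi_n-\varphi^{(n)}|^2\le4T/n$. As $D\to\infty$, we get the first bound:

$$nL_n^{p^{(n)}}(\sigma)\ge D/5\quad\text{for all }\sigma>4V/\tau.$$

If $\sigma\le4V/\tau$, then $\kappa(\sigma t)\ge\frac12$ on $H'=[T,t_0\tau/4V]$. This interval lies in $[T,\tau/2]$, where both $\varphi$ and $\varphi^{(n)}$ vanish. Hence

$$4\pi nL_n^p(\sigma)\ge n\int_{H'}|\varphi_n|^2=|H'|+n^{-1}S_n(w),$$

where $w(x,y)=\int_{H'}\cos(t(x-y))\,dt$. Under $p^{(n)}$ the function $w$ is degenerate, with second moment at most $2\pi\|p\|_\infty|H'|$. Chebyshev's inequality gives the second bound:

$$nL_n^p(\sigma)\ge c_0\tau\quad\text{for all }\sigma\le4V/\tau.$$

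Now apply (11) under $\mathbb Q_n$ at the two bandwidths $\zeta/\tau$ and $R/\tau$. Both tend to zero, and $n^{-1}S_n(f_\sigma^{K*K})$ has variance $O(\sigma)$. Thus $\|\hat p_\sigma-K_\sigma*p^{(n)}\|_2^2\le2k/n\sigma$ at both, with probability tending to one. Since $\tau/2\le|t|\le2\tau$ on $H$, condition (18) gives the other two bounds:

$$nL_n^{p^{(n)}}(\zeta/\tau)\le4+4D\sup_{|t|\le2\zeta}z(t)^2+\frac{4k\tau}\zeta\le4+\frac D{10A},$$

$$nL_n^p(R/\tau)\le4+4D\Big(\frac{2V}R\Big)^2+\frac{4k\tau}R\le4+\frac{c_0\tau}{2A}.$$

Uniformly over $\mathscr N$, we have $a_n=o(D)=o(\tau)$. When all four bounds hold and $N$ is large, $F_n(p^{(n)})$ occurs if $\hat\sigma_n>4V/\tau$, and $F_n(p)$ occurs otherwise. This proves (ii).

For (iii), note that $P\cos(\tau\,\cdot)=0$. If $n=4^i\le n'=4^j$, then under $p$,

$$\mathbb P\Lambda_n\Lambda_{n'}\le\big(1+\lambda/\sqrt{nn'}\big)^n\le\exp(\lambda2^{i-j})\le1+2^{i-j}e^\lambda.$$

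The average has mean one and variance at most $3e^\lambda/|\mathscr N|$. Since $e^\lambda\le(\log N)^{1/2}$ and $|\mathscr N|\ge\frac13\log N$ eventually, the variance tends to zero. □

For use in Section 5 we allow a gap in the spectrum. For $M\ge1$ let $\mathscr P_M$ be the closed subset of $\mathscr P$ on which $\varphi(t)=0$ for $1<|t|<M$. Thus $\mathscr P_1=\mathscr P$. Multiplying $\varphi$ by $(1-|t|/T)^+$ and letting $T\to\infty$ shows that band-limited densities are dense in $\mathscr P_M$.

**LEMMA 19.** *Let $\mathscr U$ be a nonempty open subset of $\mathscr P_M$. Suppose each band-limited member of $\mathscr U$ satisfies the hypothesis of Lemma 17 for some $\mu$. Then, for all $p$ in a dense $G_\delta$ subset of $\mathscr U$, the events $F_n(p)$ occur infinitely often, almost surely under $p$.*

**PROOF.** Fix $n_0$. Let $\Omega(p)=\bigcup_{n\ge n_0}F_n(p)$, and let $\Pi(p)$ be its probability under $p$.

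Consider a finite union $G=\bigcup_{n_0\le n\le n_1}F_n(p)$. Replacing $p$ by $p'$ changes $L_n(\sigma)^{1/2}$ by at most $\|p-p'\|_2$, for every $\sigma$. The inequality defining $F_n$ is strict, so each sample in $G$ lies in the corresponding finite union for $p'$ once $p'$ is close to $p$. The laws of the first $n_1$ observations also converge in total variation. By dominated convergence,

$$\mathbb P_{p'}(G\cap\Omega(p'))\to\mathbb P_p(G)\quad\text{as }p'\to p.$$

In particular, $\Pi$ is lower semicontinuous.

Let $\gamma$ be the supremum of $\Pi$ over a nonempty open set $\mathscr V\subseteq\mathscr U$. We show that $\gamma=1$. Given $\eta>0$, lower semicontinuity provides a band-limited $p\in\mathscr V$ and an $n_1$ with $\mathbb P_p(G)>\gamma-\eta$. Apply Lemma 17. For large $N$ every $p^{(n)}$ lies in $\mathscr V$, so

$$\gamma\ge\Pi(p^{(n)})\ge\gamma-\eta-o(1)+\mathbb Q_n\big(F_n(p^{(n)})\setminus G\big).$$

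Part (ii) of that lemma now gives $\mathbb Q_n(F_n(p)\cup G)\ge1-\eta-o(1)$, uniformly over $\mathscr N$. For large $N$ this event depends only on the first $n$ observations, and it is contained in $\Omega(p)$. Therefore

$$\mathbb P_p\big(\Lambda_n1_{\Omega(p)}\big)\ge1-\eta-o(1).$$

Average over $\mathscr N$ and use part (iii) to get $\gamma\ge\Pi(p)\ge1-\eta$.

It follows that each set $\{\Pi>1-1/i\}$ is open and dense in $\mathscr U$. Intersect over $i$ and $n_0$, and apply Baire's theorem. □

**PROOF OF THEOREM 16.** We check the hypothesis of Lemma 19 for $\mathscr U=\mathscr P$. Let $\varphi$ vanish outside $(-T,T)$. Put $\mu=\|p\|_2^2$ and $b=d_2T/\mu$. Because $I(K)=\infty$, there are arbitrarily small $s$ for which $\beta(s)\le\exp(-\exp(2b/s))$. Define $N$ by $u_N=b/s$, so that $\beta(s)\le\exp(-\log^2N)$. Both bandwidths in (18) satisfy $\sigma T\le s$ and $1/\sigma=O(u_N)$. Thus, for large $N$,

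$$B(\sigma)\le\frac{\beta(\sigma T)}{\pi\sigma}\le\frac1N.$$

Lemma 19 applies for every $A$. Intersect the resulting sets over $A=1,2,\dots$. □

## 5. Flat kernels.

The next theorem shows that the hypothesis of Theorem 13(i) cannot be relaxed to any positive bound on the index. It also shows that the dependence on $p$ in Theorem 13(ii) cannot be removed in general, even by changing the selector.

**THEOREM 20.** *For each $\gamma>0$ there is a kernel $K$ in the Schwartz class, with $I(K)\le\gamma$, that has the following property. For every selector and every $A\ge1$ there is a $p\in\mathscr P$ for which*

$$\limsup L_n(\hat\sigma_n)/L_n^*\ge A\quad\text{almost surely}.$$

**PROOF.** Let $\kappa_0$ and $\omega$ be smooth, even, real functions of compact support. Take $\kappa_0=1$ on $[-1,1]$. Take $\omega$ not identically zero, with $0\le\omega\le1$ and support in $\{1\le|t|\le2\}$. Put

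$$s_j=2^{-j^2},\qquad\varepsilon_{j+1}=\exp\big(-\exp(\gamma/(2s_j))\big),\qquad j\ge0,$$

$$\kappa(t)=\kappa_0(t)-\sum_{j\ge1}\varepsilon_j\,\omega(t/s_j).$$

The summands have disjoint supports, and $\sum\varepsilon_js_j^{-r}<\infty$ for every $r$. So $\kappa$ is smooth with compact support, and it is the transform of a Schwartz kernel. For $j\ge1$ and $2s_{j+1}\le s\le2s_j$ we have $\beta(s)\ge c\,\varepsilon_{j+1}^2s_{j+1}$, with $c>0$. Hence

$$s\log\log(1/\beta(s))\le2s_j\big(\gamma/(2s_j)+O(1)\big),$$

which gives $I(K)\le\gamma$.

Given $A$, take $a_n=1$ and the constants $d_1,d_2$ of Lemma 17. Set

$$\mu=2d_2/\gamma,\qquad M=2d_2/d_1,\qquad\mathscr U=\{p\in\mathscr P_M:\|p\|_2^2>\mu\}.$$

To see that this open set is nonempty, consider

$$p(x)=\frac{1-\cos x}{\pi x^2}\sum_{|l|<r}\Big(1-\frac{|l|}r\Big)e^{il(M+1)x}.$$

The sum is a Fejér kernel, so $p\ge0$. The transform of $p$ is supported in the disjoint intervals $l(M+1)+[-1,1]$ and equals one at zero. Thus $p\in\mathscr P_M$, and $\|p\|_2^2\to\infty$ as $r\to\infty$.

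Now let $p\in\mathscr U$ have $\varphi=0$ outside $(-T,T)$, and take $N=1/\varepsilon_{j+1}$. The bandwidths in (18) become $2s_j/M$ and $s_j$. At either one, $\varphi(t)\ne0$ implies

$$\sigma|t|\in[0,s_j]\cup[2s_j,Ts_j].$$

For large $j$ we have $Ts_j<s_{j-1}$, so $|z|\le\varepsilon_{j+1}$ on this set. Therefore $B(\sigma)\le\varepsilon_{j+1}^2\|p\|_2^2\le1/N$ eventually. Lemma 19 completes the proof. □

**EXAMPLE 21.** If $K\ge0$, then $1-\kappa(t)\ge ct^2$ near zero, so $I(K)=0$. Theorem 13 thus contains the result of Nolan and Pollard. If $\int|K(x)|e^{a|x|}dx<\infty$ for some $a>0$, then $\kappa$ is analytic and not constant. Its deviation from one has a zero of finite order at the origin, and again $I(K)=0$.

Exponential decay cannot be replaced here by decay like $\exp(-|x|^\alpha)$ with $0<\alpha<1$. Following Ingham (1934), take

$$K(x)=\frac{\sin2x}{\pi x}\prod_{j\ge1}\frac{\sin c_jx}{c_jx},$$

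where $c_j$ is proportional to $j^{-1/\alpha'}$, with $\alpha<\alpha'<1$ and $\sum c_j=1$. For large $|x|$, at least a constant multiple of $|x|^{\alpha'}$ factors have modulus at most $1/e$. Hence $|K(x)|\le C\exp(-|x|^\alpha)$. The transform $\kappa$ is the indicator of $[-2,2]$ convolved with a probability measure on $[-1,1]$. So $K$ is a Schwartz kernel with $\kappa=1$ on $(-1,1)$, and Theorem 16 applies.

**EXAMPLE 22.** The trapezoidal kernel $(\cos x-\cos2x)/\pi x^2$ is integrable and of bounded variation. Its transform equals one on $[-1,1]$ and vanishes outside $[-2,2]$. By Theorem 16, no selector for this familiar kernel stays almost surely within a finite factor of $L_n^*$ at every bounded density.

Cross-validation can still be optimal at particular densities. For the standard normal, $B(\sigma)\ge\pi^{-1}\int_{2/\sigma}^\infty e^{-t^2}dt$, so $n\inf r_n\ge c(\log n)^{1/2}$. Theorem 10 and (12) then give (1).

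**EXAMPLE 23.** Let $\kappa$ be smooth, real and even, with compact support, and suppose that near zero

$$\kappa(t)=1-\exp\big(-\exp(|t|^{-\alpha})\big),\qquad\alpha>0.$$

Then $I(K)$ equals $0$, $1$ or $\infty$ according as $\alpha<1$, $\alpha=1$ or $\alpha>1$. For every $\alpha$ and every bounded density, the remark in Section 3 shows that $L_n(\sigma_M)/L_n^*\to1$ in probability. For $\alpha<1$ the convergence is almost sure, and for $\alpha=1$ the ratio has a finite upper limit almost surely. For $\alpha>1$ every selector has an almost surely unbounded ratio at some bounded analytic density.
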